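\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\Cex}{\mathcal{C}_{\mathrm{ex}}}
\newcommand{\Cpt}{\mathcal{C}_{\mathrm{pt}}}
\newcommand{\ic}{\textup{\textsc{ic}}}

\begin{document}

\title{A Short Proof of a Corrected Monotonicity Theorem for Platooning Systems with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A station that gathers trucks into platoons must weigh the savings of a longer convoy against waiting costs and missed deadlines. Gomides, Kranakis, Lambadaris, Viniotis, and Shaikhet model this trade-off as a Markov decision process and, for capacity $L=3$, state three monotonicity properties of the optimal policy. We replace their three inductions by a single induction with two cases. Its one nonroutine step comes from the Bellman equation of the empty station. Under their cost assumptions, the proof covers every horizon and every instance of the three properties, except those in which the earliest deadline moves between $1$ and $2$. A restriction is necessary there: we show that each property, as originally stated, fails on such a pair. The excluded pairs all involve a state in which an optimally run, initially empty station never takes a decision. One further estimate extends the corrected theorem to every $L\ge2$.
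\end{abstract}

\section{Introduction and Motivation}

Trucks that drive closely behind one another, in a \emph{platoon}, use less fuel than trucks that drive alone. A highway station can create platoons by detaining trucks until others arrive. Detention is costly, however, and each truck has a deadline by which it must leave.

In this work, we revisit the \emph{monotonicity} of the optimal dispatching rule: more slack should favour holding the trucks, and less slack should favour releasing them. Our aim is a proof that is short and that shows where this principle stops being valid.

\subsection{Related Work}

Threshold rules are known for several stations without deadlines. In~\cite{johansson}, the release of a platoon from a hub is treated as a monotone stopping problem. In~\cite{gomides22}, trucks are dispatched to passing platoons, and the threshold comes from convexity of the value function. Related clearing models have delay penalties that increase with age~\cite{he}, or items that abandon at random~\cite{wang}.

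The closest work is~\cite{source}, which introduces the model studied here. Its Theorem~1 asserts \emph{tail}, \emph{diagonal}, and \emph{dispatch} monotonicity for $L=3$. The argument given there, the only one we know of, uses a separate induction for each property and forty numbered equations. It also takes two states with shifted deadlines to have successors with shifted deadlines. This fails when a truck expires in just one of the two states, since the successors can then hold different numbers of trucks. The extension to general $L$ is stated in~\cite{source} without proof.

\subsection{Novelty and Main Contributions}

As in~\cite{source}, we propagate an inequality through the dynamic programming (DP) recursion, which is a standard method~\cite{puterman,koole}. We also take from~\cite{source} the observation that the cost of a release ignores the deadlines when no truck expires. Unlike~\cite{source}, we compare all componentwise ordered states at once, and we account for expirations by a bound obtained at the empty state. No result of~\cite{source} is used.

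Under the cost assumptions of~\cite{source}, we obtain the following.
\begin{itemize}
\item For $L=3$, one short induction proves all three properties, provided that the earliest deadline does not move between $1$ and $2$ (Theorem~\ref{thm:main}).
\item Without that proviso, which is absent from the statement in~\cite{source}, \emph{all three properties are false}. One choice of parameters refutes them at every horizon $n\ge2$ (Theorem~\ref{thm:boundary}).
\item The corrected theorem holds for every $L\ge2$. It yields a threshold rule on the states with no expiring truck (Theorem~\ref{thm:general}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:control} recall the model. Section~\ref{sec:char} contains the main proof, followed by the counterexamples and the long-run limit. Section~\ref{sec:general} treats arbitrary capacity, and Section~\ref{sec:conclusion} concludes. The main proof uses nothing that comes after it.

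\section{Platooning Model}\label{sec:model}

A station has room for $L$ trucks and operates in discrete slots. In each slot one truck arrives with probability $p\in(0,1)$, independently of the past, and receives a deadline of $T$ slots. A controller either keeps all the trucks or sends them all off together. A full station is emptied automatically. Costs are charged for waiting, for incomplete platoons, and for each truck whose deadline runs out. Such a truck leaves on its own.

\section{Control Problem Formulation}\label{sec:control}

We restate the decision process of~\cite{source} in set notation, which merges the branches of its transition and cost tables.

\subsection{Markov Decision Process (MDP) Formulation}

\subsubsection{States}
A state is the set $s=\{d_1<\dots<d_k\}\subseteq\{1,\dots,T\}$ of remaining deadlines, with $0\le k<L$. For $L=3$, the sets $\{d_1\}$ and $\{d_1,d_2\}$ are the vectors $(\infty,\infty,d_1)$ and $(\infty,d_2,d_1)$ of~\cite{source}. We call $s$ \emph{expiring} if $1\in s$, and then write $s^-=s\setminus\{1\}$.

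\subsubsection{Events}
Let $e\in\{0,1\}$ indicate an arrival. After the countdown and the arrival phase, the station contains $s^e$, where
\[
s^0=\{d-1: d\in s,\ d>1\},\qquad s^1=s^0\cup\{T\}.
\]

\subsubsection{Actions and Transitions}
The actions are $a=0$ (hold) and $a=1$ (release). The next state is
\[
f(s,a,e)=\begin{cases}
s^e, & \text{if } a=0 \text{ and } |s^e|<L,\\
\emptyset, & \text{otherwise}.
\end{cases}
\]

\subsubsection{Costs}
An expiration costs $\Cex$, and waiting costs $\omega$ per truck and slot. Fix $\gamma\in(0,1]$ and put $\theta=\gamma\,\Cex/L$. Releasing $\ell$ trucks costs $\Cpt(\ell)=(L-\ell)\theta$ for $1\le\ell\le L$, and $\Cpt(0)=0$. Throughout, we assume the ordering $0<\ell\omega<\Cpt(\ell)<\Cex$ for $1\le \ell<L$ imposed in~\cite{source}. Thus
\begin{equation}
0<(L-1)\,\omega<\theta,\qquad L\theta\le\Cex. \label{eq:order}
\end{equation}

\subsubsection{Instantaneous Cost}
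A slot costs
\[
\ic(s,a,e)=\Cex\mathbf{1}_{\{1\in s\}}+
\begin{cases}
\Cpt(|s^e|), & a=1,\\
|s^e|\,\omega, & a=0,\ |s^e|<L,\\
\kappa, & a=0,\ |s^e|=L.
\end{cases}
\]

\subsection{Modelling Assumptions}

The constant $\kappa$ is the charge for a forced dispatch. The cost table of~\cite{source} gives $\kappa=L\omega$, whereas the computations in its proof correspond to $\kappa=0$. We allow any $\kappa\ge0$. The convention $\Cpt(0)=0$ is the one used in~\cite[Eq.~(14)]{source}.

\section{Expected Cost and Characterization of the Optimal Policy}\label{sec:char}

The least expected cost over $n$ slots satisfies $V_0=0$ and
\begin{equation}
\begin{aligned}
Q_{n+1}(s,a)&=\mathbb{E}_e\big[\ic(s,a,e)+V_n(f(s,a,e))\big],\\
V_{n+1}(s)&=\min\{Q_{n+1}(s,0),\,Q_{n+1}(s,1)\}.
\end{aligned}\label{eq:dp}
\end{equation}
Put $u_n=V_n(\emptyset)$ and $\Delta_n(s)=Q_n(s,0)-Q_n(s,1)$. With $n$ slots to go, holding is optimal when $\Delta_n(s)\le0$, and releasing is optimal when $\Delta_n(s)\ge0$. The policy $\pi^\star$ of~\cite{source} holds in case of a tie.

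Two facts follow directly from Eq.~\eqref{eq:dp}. Costs are nonnegative, so $V_0\le V_1$, and the recursion preserves this inequality:
\begin{equation}
V_n\le V_{n+1}\qquad(n\ge0). \label{eq:horizon}
\end{equation}
If $s$ is expiring, then $s^e=(s^-)^e$. Hence, for $n\ge1$,
\begin{equation}
V_n(s)=\Cex+V_n(s^-),\qquad \Delta_n(s)=\Delta_n(s^-). \label{eq:expire}
\end{equation}

\subsection{Monotonicity of $\Delta_n$}

Write $s\preceq s'$ if $|s|=|s'|$ and $d_i\le d_i'$ for all $i$. Call such a pair \emph{crossing} if $s$ is expiring and $s'$ is not.

\begin{theorem}\label{thm:main}
Let $L=3$ and $n\ge1$. Every pair $s\preceq s'$ that is not crossing satisfies
\begin{equation}
\Delta_n(s')\le\Delta_n(s). \label{eq:main}
\end{equation}
In particular, the following hold with $n$ slots to go, whenever the states named are valid.
\begin{enumerate}
\item[\textbf{a)}] \textbf{Tail monotonicity:} For $d_1\ge2$, optimality of holding passes from $\{d_1\}$ to $\{d_1+1\}$.
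\item[\textbf{b)}] \textbf{Diagonal monotonicity:} For $d_1\ge2$, optimality of holding passes from $\{d_1,d_2\}$ to $\{d_1+1,d_2+1\}$.
\item[\textbf{c)}] \textbf{Dispatch monotonicity:} Optimality of releasing passes from $\{d_1,d_2\}$ to $\{d_1,d_2-1\}$, where $d_1<d_2-1$. For $d_1\ge3$, it also passes to $\{d_1-1,d_2\}$ and to $\{d_1-1,d_2-1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show by induction on $n$ that
\begin{equation}
V_n(s')\le V_n(s)\quad\text{for all } s\preceq s', \label{eq:hyp}
\end{equation}
crossing or not. Eq.~\eqref{eq:main} is obtained along the way.

\smallskip\noindent\textbf{Base case ($n=0$):} Both sides are zero.

\smallskip\noindent\textbf{Inductive step:} Assume Eq.~\eqref{eq:hyp} for $n$, and let $s\preceq s'$.

\smallskip\noindent\textbf{Case 1: the pair is not crossing.} Both states lose a truck or neither does, so $s^e\preceq (s')^e$. For each $a$ and $e$, the instantaneous costs are therefore equal, and $f(s,a,e)\preceq f(s',a,e)$. Both successors are empty if $a=1$. By Eq.~\eqref{eq:hyp},
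\begin{equation}
\begin{aligned}
Q_{n+1}(s',0)&\le Q_{n+1}(s,0),\\
Q_{n+1}(s',1)&=Q_{n+1}(s,1).
\end{aligned}\label{eq:Q}
\end{equation}
Taking minima gives $V_{n+1}(s')\le V_{n+1}(s)$.

\smallskip\noindent\textbf{Case 2: the pair is crossing.} By Eq.~\eqref{eq:horizon}, and by holding at the empty state,
\[
u_n\le u_{n+1}\le(1-p)\,u_n+p\,\big(\omega+V_n(\{T\})\big).
\]
Hence $V_n(\{T\})\ge u_n-\omega$. Since $L=3$, either $s^-=\emptyset$ or $s^-\preceq\{T\}$, so Eq.~\eqref{eq:hyp} gives $V_n(s^-)\ge u_n-\omega$. Also, $\Cex-\omega\ge2\theta\ge\Cpt(|s|)$ by Eq.~\eqref{eq:order}. Thus
\begin{equation}
\Cex+V_n(s^-)\ge\Cpt(|s|)+u_n. \label{eq:key}
\end{equation}
The left side is at most $V_{n+1}(s)$, by Eqs.~\eqref{eq:horizon} and~\eqref{eq:expire}. The right side is at least $Q_{n+1}(s',1)$, because a release at $s'$ sends off at least $|s|$ trucks and nothing expires. So again $V_{n+1}(s')\le V_{n+1}(s)$.

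\smallskip\noindent\textbf{Conclusion:} Eqs.~\eqref{eq:hyp} and~\eqref{eq:Q} hold for all $n\ge0$. Subtracting the two lines of Eq.~\eqref{eq:Q} gives Eq.~\eqref{eq:main}. Each pair in \textbf{a)}--\textbf{c)} is ordered and not crossing, so these properties follow, with or without the tie-breaking rule of $\pi^\star$.
\end{proof}

Intuitively, a waiting truck is worth at most $\omega$ to the controller, since otherwise an extra slot would make an empty station cheaper to run. The expiration penalty therefore covers both a release and the loss of the surviving truck. Note that the derivation of Eq.~\eqref{eq:key} does not involve $s'$. It is valid for every expiring $s$ and every $n\ge0$.

\begin{remark}\normalfont
In Eq.~\eqref{eq:dp}, as in the recursion of~\cite{source}, the action is chosen before $e$ is seen. One may instead let the controller see the arrival, by moving the minimum inside the expectation. The proof of Eq.~\eqref{eq:hyp} still applies, because Case~1 works for each $(a,e)$ and Case~2 bounds $V_{n+1}$ from above only by fixed actions. The decision is then taken at $x=s^e$. For $|x|<3$, its cost difference is
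\[
|x|\,\omega+V_{n-1}(x)-\Cpt(|x|)-u_{n-1}.
\]
By Eq.~\eqref{eq:hyp}, this variant satisfies \textbf{a)}--\textbf{c)} in terms of $x$, with no restriction on $d_1$.
\end{remark}

\subsection{Failure of Monotonicity at Expiring States}

We return to the recursion in Eq.~\eqref{eq:dp}. The statement in~\cite{source} includes crossing pairs, although the discussion after its proof mentions $d_1\ge3$ in connection with \textbf{c)}. Theorem~\ref{thm:boundary} shows that no proof can cover these pairs, and that they do not affect the operation of the station.

\begin{theorem}\label{thm:boundary}
Let $L=3$ and $n\ge2$.
\begin{enumerate}
\item[\textbf{i)}] \textbf{No expirations:} If $d_1=2$, then $\Delta_n(s)\ge(1-p)\,\omega>0$. Consequently, for $T\ge2$, an optimally controlled station that starts empty never takes a decision in an expiring state.
\item[\textbf{ii)}] \textbf{Counterexamples:} If $T\ge4$ and $p\theta>2\omega$, then
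\[
\max\big\{\Delta_n(\{1\}),\Delta_n(\{1,3\})\big\}\le p\,(2\omega-p\theta)<0.
\]
For these parameters, each of \textbf{a)}, \textbf{b)}, and \textbf{c)} is false without its restriction on $d_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a non-expiring state $s$ and an outcome $e$, and put $x=s^e$. Given $e$, the cost of holding minus the cost of releasing is $\kappa\ge0$ if $|x|=L$. Otherwise it is
\[
G(x)=|x|\,\omega+V_{n-1}(x)-\Cpt(|x|)-u_{n-1}.
\]

\noindent\textbf{\textit{i) No expirations:}} If $d_1=2$ and $|x|<L$, then $x$ is expiring, and Eqs.~\eqref{eq:expire} and~\eqref{eq:key} give $G(x)\ge\omega$. The outcome $e=0$ is always of this kind, which proves the bound. When $T\ge2$, the first expiring state on a path from $\emptyset$ can be entered only by holding at $d_1=2$. This is not optimal if another slot remains.

\smallskip\noindent\textbf{\textit{ii) Counterexamples:}} Let $s$ be $\emptyset$ or $\{3\}$. Then $x$ is non-expiring and $|x|\le2$. We have $G(\emptyset)=0$. If $x\ne\emptyset$, which is the case when $e=1$, then
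\[
V_{n-1}(x)\le Q_{n-1}(x,1)=\Cpt(|x|)-p\theta+u_{n-2},
\]
so $G(x)\le2\omega-p\theta<0$ by Eq.~\eqref{eq:horizon}. Thus $\Delta_n(s)\le p\,(2\omega-p\theta)$, and Eq.~\eqref{eq:expire} transfers this bound to $\{1\}$ and $\{1,3\}$.

Holding is therefore the only optimal action at $\{1\}$ and $\{1,3\}$. By \textbf{i)}, releasing is the only optimal action at $\{2\}$, $\{2,3\}$, and $\{2,4\}$. The move from $\{1\}$ to $\{2\}$ violates \textbf{a)}, and the move from $\{1,3\}$ to $\{2,4\}$ violates \textbf{b)}. The moves from $\{2,3\}$ and $\{2,4\}$ to $\{1,3\}$ violate \textbf{c)}.
\end{proof}

The reason for the failure is that the penalty can still be avoided at $d_1=2$, but is sunk at $d_1=1$. For example, take $T=10$, $p=0.6$, $\Cex=30$, and $\omega=\gamma=1$, a setting simulated in~\cite{source}. Then $p\theta=6>2\omega$, and Eq.~\eqref{eq:dp} gives
\begin{align*}
Q_2(\{1\},0)&=31.8, & Q_2(\{1\},1)&=42.6,\\
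Q_2(\{2\},0)&=32.8, & Q_2(\{2\},1)&=14.6.
\end{align*}

Part \textbf{i)} also gives a criterion for each excluded instance of \textbf{a)}--\textbf{c)} when $n\ge2$. Such an instance concerns a crossing pair $s\preceq s'$ with $d_1'=2$, so $\pi^\star$ releases at $s'$. By Eq.~\eqref{eq:expire}, the instance is true for $\pi^\star$ exactly when $\Delta_n(s^-)>0$.

\subsection{Long-Run Average Cost}

The proof in~\cite{source} concerns finite horizons. The usual span contraction argument~\cite[Sec.~8.5]{puterman} carries our results to a stationary policy. We include it for completeness.

\begin{corollary}
Let $L=3$. The limit $\Delta=\lim_n\Delta_n$ exists, and releasing exactly when $\Delta(s)>0$ minimizes the long-run average cost. The inequalities in Theorems~\ref{thm:main} and~\ref{thm:boundary} hold for $\Delta$, under the same conditions on states and parameters.
\end{corollary}

\begin{proof}
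Let $D_n=V_{n+1}-V_n$, and let $P_n$ be the transition matrix of a decision rule attaining $V_n$. Eq.~\eqref{eq:dp} gives
\[
P_{n+1}D_{n-1}\le D_n\le P_nD_{n-1},
\]
so the intervals $[\min D_n,\max D_n]$ are nested. Any $T$ slots without an arrival empty the station. Hence each row of a product of $T$ such matrices has mass at least $(1-p)^T$ on $\emptyset$, and every $T$ steps multiply the interval length by at most $1-(1-p)^T$.

It follows that $D_n$ tends to a constant $g$. The sequence $V_n-u_n$ has summable increments $D_n-D_n(\emptyset)$, so it tends to some $h$. Therefore $\Delta_n$ converges, and
\[
g+h(s)=\min_a\mathbb{E}_e\big[\ic(s,a,e)+h(f(s,a,e))\big].
\]
The stated policy attains this minimum. Summing along its trajectory shows that its average cost is $g=\lim_n V_n/n$, which is optimal. The inequalities pass to the limit because their constants do not depend on $n$.
\end{proof}

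\section{Stations of Arbitrary Capacity}\label{sec:general}

The proofs of Eq.~\eqref{eq:main} and of Theorem~\ref{thm:boundary}\,\textbf{i)} use $L=3$ only to derive Eq.~\eqref{eq:key}. For other capacities, we derive it by bounding the value of several waiting trucks. A bound of a similar kind appears in~\cite[Lemma~2]{wang} for a model with random abandonment.

\begin{theorem}\label{thm:general}
Let $L\ge2$, with costs satisfying Eq.~\eqref{eq:order}. Then Eq.~\eqref{eq:main} holds for all $n\ge1$ and all non-crossing pairs $s\preceq s'$, and Theorem~\ref{thm:boundary}\,\textbf{i)} holds for all $n\ge2$. Moreover, for each $n\ge1$ there are thresholds $\delta_n(1),\dots,\delta_n(L-1)$ such that, at every nonempty and non-expiring state,
\[
\Delta_n(s)>0\iff d_1\le\delta_n(|s|).
\]
\end{theorem}

\begin{proof}
We claim that if $t$ is obtained from a state $s$ by deleting its $r\ge0$ smallest elements, then
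\begin{equation}
V_n(t)\le V_n(s)+(r+1)\,\theta. \label{eq:delete}
\end{equation}
For an expiring $s$, deleting all of $s^-$ then gives $u_n\le V_n(s^-)+|s|\,\theta$. Together with $L\theta\le\Cex$, this yields Eq.~\eqref{eq:key}, and with it the first two assertions.

\smallskip\noindent\textbf{Base case ($n=0$):} Both values in Eq.~\eqref{eq:delete} are zero.

\smallskip\noindent\textbf{Inductive step:} Use the same $a$ and $e$ at $s$ and $t$, and put $x=s^e$ and $y=t^e$. Then $y$ is $x$ without its $j$ smallest elements, for some $j\le r$. The expiration cost at $t$ is at most that at $s$. It suffices to show that the remaining cost, including $V_n$ of the next state, is larger at $t$ by at most $(j+1)\theta$. This is clear for $j=0$, so let $j\ge1$.
\begin{itemize}
\item If $a=1$, both stations empty, and $\Cpt(|y|)\le\Cpt(|x|)+j\theta$.
\item If $a=0$ and $|x|<L$, then $t$ pays less for waiting, and Eq.~\eqref{eq:delete} applies to $y$ and $x$.
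\item If $a=0$ and $|x|=L$, then $s$ pays $\kappa+u_n\ge u_n$, and $t$ pays $|y|\,\omega+V_n(y)$. Here $|y|\,\omega<\theta$. The state $y$ contains the new truck and omits the smallest element of $x$, so it is nonempty and non-expiring. Releasing at $y$ and using Eq.~\eqref{eq:horizon} gives $V_n(y)\le j\theta+u_n$, a bound that is trivial for $n=0$.
\end{itemize}
Averaging over $e$ and minimizing over $a$ proves Eq.~\eqref{eq:delete} for $n+1$.

\smallskip\noindent\textbf{Thresholds:} We show by induction that, on nonempty and non-expiring states, $V_n(s)$ and the sign of $\Delta_n(s)$ depend only on $(|s|,d_1)$. On these states the instantaneous costs depend on $s$ only through $|s|$, which settles $n=1$. Let $n\ge2$. If $d_1=2$, then $\Delta_n(s)>0$, and $V_n(s)=Q_n(s,1)$ depends only on $|s|$. If $d_1\ge3$, the next state is empty when $a=1$ or $|s|+e=L$. Otherwise it has $|s|+e$ trucks and earliest deadline $d_1-1\ge2$, so the inductive hypothesis applies.

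We may therefore replace $s$ by $\{d_1,d_1+1,\dots,d_1+|s|-1\}$. These states increase with $d_1$ in the order $\preceq$, and Eq.~\eqref{eq:main} gives the threshold.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $L=3$, the three monotonicity properties of~\cite{source} follow on all non-crossing pairs from one induction and one inequality at the empty state. On crossing pairs, each of them can fail. The corrected result extends to every capacity for which the cost ordering holds, and on non-expiring states the optimal action depends only on the number of trucks and the earliest deadline.

Our argument relies on an expiration penalty that is large relative to the dispatch costs, and on a deadline $T$ shared by all trucks. Cheaper expirations and truck classes with different deadlines are natural cases to study next.

\end{document}
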